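\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\wh}{\widehat}

\title{A Short Proof of Asymptotic Normality in the Evaluation of Longitudinal Surrogate Markers with Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repeatedly measured surrogate marker can be evaluated through the proportion of the treatment effect on a censored outcome that it explains. Agniel and Parast proposed cross-fitted one-step estimators of the two effects that define this proportion, and their main result is that these estimators are asymptotically normal. Their argument expands the bias term by term and is written out for three visits. In this paper, we give a short proof for any fixed number of visits and for both effects at once. Grouping the terms of the influence function in two ways gives double robustness, and one inequality turns double robustness into a bound on the bias. No change of measure and no formula for the remainder is needed. Besides identification and positivity assumptions, we require bounded estimated weights and regressions, and consistent nuisance estimates whose root mean squared errors have product $o_p(n^{-1/2})$. These conditions amend the statement printed in the arXiv version of their paper, and examples show that no amendment can be omitted. Under a nondegeneracy condition and a slightly stronger rate condition, the result extends to a targeted estimator whose initial fits use only the training fold.
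\end{abstract}

\section{Introduction}\label{sec:intro}

When the primary outcome of a study takes years to observe, there is much to gain from a marker that reveals the treatment effect sooner. Following \citet{prentice} and \citet{freedman}, a common way to judge such a marker is to estimate the proportion of the treatment effect that it explains. \citet{wang} and \citet{parast16} developed versions of this measure that are not tied to a regression model, and \citet{ap21} allowed the marker to be a trajectory. \citet{ap}, henceforth AP, treated a longitudinal marker together with a censored event time and a non-randomized treatment. Their main result, Proposition 2, is the asymptotic normality of cross-fitted one-step estimators of the overall and residual treatment effects. Their proof establishes double robustness by evaluating nested conditional expectations, and then expands those expectations again to exhibit the bias as a sum of products. Both calculations are written out for three visits. All our references to AP are to the arXiv version of February 2024.

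More systematic arguments are available for related estimands. \citet{luedtke}, \citet{rotnitzky} and \citet{diaz} derived exact second-order remainders for longitudinal g-formulas, and \citet{gui} did so in a problem with time-varying mediators. The shortest general route that we know is the mixed bias identity of \citet{cnss} for nested regressions; see also \citet{balkus}. It takes recursive Riesz representers as given. To use it here, one must identify AP's weights as those representers, which involves a change of measure between the arm-specific and pooled laws of the marker at each visit. One must then check a continuity condition, relate AP's error measures to those in the identity, and bound the exact remainder.

In this paper, we give a self-contained proof that needs neither the changes of measure nor the exact remainder. It rests on the observation that AP's influence function, which is written in terms of residuals of outcome regressions, can be rewritten \emph{pointwise} in terms of residuals of the treatment and censoring indicators. Double robustness can be read off from the two expressions. The bias is then the mean of a mixed second difference of a polynomial, and so is at most a constant times the product of two errors. A choice of risk sets makes the overall and residual effects two cases of one formula. The proof, in Appendix \ref{app:asymp}, takes about a page and holds for any fixed number of visits under the assumptions of Proposition \ref{prop:main}. It does not use any result of AP or of the papers above.

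The tools themselves are not new. The two ways of writing an augmented inverse probability weighted estimator are classical \citep{rrz, bang, guo}, and our rewriting is a pointwise counterpart of the recursive representer identity of \citet{cnss}. Mixed second differences are used by \citet{ceinr} and \citet{smucler}; see also \citet{ying}. The cross-fitting step is the usual one \citep{dml, kennedy}. What we add is that these elementary tools suffice for the residual effect, although its weights also alter the distribution of the marker.

\section{Definitions and Influence Functions}

\subsection{Setting and definitions}

Let $X$ be baseline covariates and $G\in\{0,1\}$ the treatment. The event time $T$ and the censoring time $C$ take values in $\{1,2,\dots,\infty\}$. Fix integers $t_0<t$, and let $S=(S_1,\dots,S_{t_0})$ be the marker. (A measurement at visit $t$ would enter neither estimand, so the case $t_0=t$ is the same as $t_0=t-1$.) Write
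\[
A_k=1\{C>k\},\qquad Y_k=1\{T>k\},\qquad H_k=(X,S_1,\dots,S_{\min(k,t_0)}),\qquad H_0=X.
\]
A subject with $A_{k-1}Y_{k-1}=1$ reveals $A_k$, then $Y_k$ if $A_k=1$, and then $H_k$ if $A_kY_k=1$. We observe $n$ independent and identically distributed subjects. A superscript $(g)$ denotes a potential outcome.

The overall effect is $\Delta=\P(T^{(1)}>t)-\P(T^{(0)}>t)$. For the residual effect, let
\[
\lambda_{gk}(h)=\P(T^{(g)}>k\mid T^{(g)}>k-1,\ H^{(g)}_{k-1}=h),
\]
and let $F_k(\cdot\mid h)$ be the law of $S_k$ given $H_{k-1}=h$ and $A_kY_k=1$, with the arms pooled. Then
\begin{equation}\label{eq:resid}
\Delta_S=\int\Big\{\prod_{k=1}^t\lambda_{1k}(h_{k-1})-\prod_{k=1}^t\lambda_{0k}(h_{k-1})\Big\}\prod_{k=1}^{t_0}dF_k(s_k\mid h_{k-1})\,dF_X(x).
\end{equation}
AP abbreviate the reference law as $F_{S_k\mid T>k}$; the law $F_k$ is the one that their estimators use. When $\Delta\neq0$, the proportion of the treatment effect explained is $R_S=1-\Delta_S/\Delta$.

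The following are AP's Assumptions 1 and 7--10. They are required for $g=0,1$, with some fixed $\delta>0$.

\begin{assumption}[Consistency]\label{a:cons}
$(T,S)=(T^{(g)},S^{(g)})$ on $\{G=g\}$.
\end{assumption}
\begin{assumption}[Treatment ignorability]\label{a:ign}
$(T^{(g)},S^{(g)})\ind G\mid X$.
\end{assumption}
\begin{assumption}[Independent censoring]\label{a:cens}
$T^{(g)}\ind C\mid H_k,G$ for $0\le k<t$.
\end{assumption}
\begin{assumption}[Treatment and censoring positivity]\label{a:pos}
Almost surely, $\P(G=g\mid X)\ge\delta$ and $\P(A_k=1\mid H_{k-1},G=g,A_{k-1}Y_{k-1}=1)\ge\delta$ for $1\le k\le t$.
\end{assumption}
\begin{assumption}[Surrogate positivity]\label{a:over}
Almost surely, $\P(G=g\mid H_k,A_kY_k=1)\ge\delta$ for $1\le k\le t_0$.
\end{assumption}

Assumption \ref{a:over} is used only for the residual effect.

\subsection{A simplified case with no censoring}

Suppose first that a history $H$ and an outcome $Y$ are always observed. Put $I=1\{G=g\}$, $p=\E(I\mid H)$ and $m=\E(Y\mid H,I=1)$. The uncentered influence function of $\E(m)$ is
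\[
D(p,m)=m+\frac{I}{p}(Y-m)=\frac{IY}{p}+\frac{m}{p}(p-I).
\]
By the first expression, the mean of $D$ is unchanged if $p$ alone is replaced by another function $\wh p$ of $H$. By the second, it is unchanged if $m$ alone is replaced by $\wh m$. The bias of $D(\wh p,\wh m)$ is therefore the mean of
\[
D(\wh p,\wh m)-D(\wh p,m)-D(p,\wh m)+D(p,m),
\]
which is $O(|\wh p-p|\,|\wh m-m|)$ when $p,\wh p\ge\delta$. The general proof is the same once the second expression has been found.

\subsection{Non-randomized setting with censoring and many timepoints}

Fix an arm $g$, which we drop from the notation, and keep $I=1\{G=g\}$. The two effects differ only in how long the arms are pooled. Set $\tau=0$ for the overall effect and $\tau=t_0$ for the residual effect, and define the risk indicators
\[
N_k=A_kY_k\quad(k\le\tau),\qquad N_k=IA_kY_k\quad(k>\tau).
\]
Then $1=N_0\ge N_1\ge\dots\ge N_t$ and $IN_k=IA_kY_k$. Table \ref{tab:defs} defines the nuisance functions.\footnote{Some displays in AP condition $\mathcal Q_{gk}$ and $\mathcal Q^*_{gk}$ on being at risk at visit $k-1$. We follow their Proposition 1(c) and their proofs in using visit $k$, at which $S_k$ is observed.} Positivity gives $p_{k-1},\gamma_k\ge\delta$, and hence
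\begin{equation}\label{eq:surv}
\P(N_k=1\mid H_{k-1},N_{k-1}=1)\ \ge\ p_{k-1}\gamma_k\mu_k\ \ge\ \delta^2\mu_k .
\end{equation}
We show in Appendix \ref{app:id} that the difference in $\E(m_1)$ between the arms is $\Delta$ when $\tau=0$ and $\Delta_S$ when $\tau=t_0$.

\begin{table}[ht]
\centering
\caption{Nuisance functions for $k=1,\dots,t$. Each is a function of $H_{k-1}$. For $j>\tau$, $p_j=p^*_j=1$.}\label{tab:defs}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
\textbf{Quantity} & \textbf{Definition} & \textbf{Notation of AP, for $g=1$}\\
\hline
$p_{k-1}$ & $\E(I\mid H_{k-1},N_{k-1}=1)$ & $p_0=e$; $p_j=\pi_j$ for $1\le j\le\tau$\\
$p^*_k$ & $\E(I\mid H_{k-1},N_k=1)$ & $\pi^*_k$ for $k\le\tau$\\
$\gamma_k$ & $\E(A_k\mid H_{k-1},IN_{k-1}=1)$ & $\gamma_{1k}$\\
$\mu_k$ & $\E(Y_k\mid H_{k-1},IN_{k-1}A_k=1)$ & $\mu_{1k}$\\
$Q_k$ & $\E(m_{k+1}\mid H_{k-1},N_k=1)$, with $m_{t+1}=1$ & $\mathcal Q_{1k}$ (overall), $\mathcal Q^*_{1k}$ (residual)\\
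$m_k$ & $\mu_kQ_k$ & \\
\hline
\end{tabular}
\end{table}

Define weights by $w_1=1/(p_0\gamma_1)$ and $w_{k+1}=w_kN_kp^*_k/(p_k\gamma_{k+1})$, and let
\begin{equation}\label{eq:first}
D=m_1+\sum_{k=1}^t w_k\big\{IA_k(Y_kQ_k-m_k)+N_kp^*_k(m_{k+1}-Q_k)\big\}.
\end{equation}
With the arm restored as a subscript, AP's influence functions are $\phi=D_1-D_0-\Delta$ for $\tau=0$ and $\phi_S=D_1-D_0-\Delta_S$ for $\tau=t_0$. Indeed, when $k>\tau$ the braces equal $IA_k(Y_km_{k+1}-m_k)$, which is the summand in their $\phi$. For $\tau=t_0$, the terms $IA_kQ_k(Y_k-\mu_k)$ and $N_kp_k^*(m_{k+1}-Q_k)$ give the two sums per arm in their $\phi_S$. Their second sum stops at $t_0$ because $Q_k=m_{k+1}$ for $k>t_0$.

Now collect the terms of \eqref{eq:first} in $m_k$ and $Q_k$. By the recursion for the weights, the coefficient of $m_k$ is $w_kp_{k-1}\gamma_k-w_kIA_k$. Since $IA_kY_k=IN_k$, the coefficient of $Q_k$ is $w_kN_k(I-p^*_k)$. Only the term containing $m_{t+1}=1$ remains, so
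\begin{equation}\label{eq:second}
D=w_tN_tp^*_t+\sum_{k=1}^t w_k\big\{m_k(p_{k-1}\gamma_k-IA_k)+N_kQ_k(I-p^*_k)\big\}.
\end{equation}
This is the second expression. It is an algebraic identity, so it also holds when any of the nuisance functions are replaced by estimates. We write $D=D(u,v)$, where
\[
u=\big(N_{k-1}/p_{k-1},\ N_{k-1}/\gamma_k,\ N_kp^*_k\big)_{k=1}^t,\qquad v=\big(N_{k-1}m_k,\ N_kQ_k\big)_{k=1}^t
\]
collect the weighting functions and the outcome functions on their risk sets.

\section{Robust Estimation and Inference}

\subsection{Estimation}

A hat denotes an estimate of a function in Table \ref{tab:defs}, with the same argument. We use the known relations: $\wh m_k=\wh\mu_k\wh Q_k$, $\wh m_{t+1}=1$, $\wh p_k=\wh p^{\,*}_k=1$ for $k>\tau$ and, for the residual effect, $\wh Q_k=\wh m_{k+1}$ for $k>t_0$.

\begin{assumption}[Bounded estimates]\label{a:bdd}
All estimates take values in $[0,1]$, and $\wh p_{k-1},\wh\gamma_k\ge\delta$.
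\end{assumption}

Split the subjects into two folds $\mathcal I_0,\mathcal I_1$ independently of the data. Let $\En$ denote the sample average, in which each subject is evaluated with estimates computed from the other fold. AP's one-step estimators $\wh\Delta$ and $\wh\Delta_S$ are the differences between the arms in $\En D(\wh u,\wh v)$, for $\tau=0$ and $\tau=t_0$ respectively.

Below, $\E$ and the $L_2$ norm $\|\cdot\|$ hold the estimates fixed. As in AP, we compare $\wh Q_k$ with $Q^\circ_k=Q_k$ for the overall effect, and with $Q^\circ_k=\E(\wh m_{k+1}\mid H_{k-1},N_k=1)$ for the residual effect. The outcome error and the weighting error are
\begin{align*}
a&=\sum_{g=0}^1\sum_{k=1}^t\Big\{\|N_{k-1}(\wh\mu_k-\mu_k)\|+\|N_k(\wh Q_k-Q_k^\circ)\|\Big\},\\
b&=\sum_{g=0}^1\sum_{k=1}^t\Big\{\|N_{k-1}(\wh p_{k-1}-p_{k-1})\|+\|N_{k-1}(\wh\gamma_k-\gamma_k)\|+\|N_k(\wh p^{\,*}_k-p^*_k)\|\Big\}.
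\end{align*}
The quantities $a^2$ and $b^2$ are at most constant multiples of the two factors in AP's rate conditions. We write $a_\ell,b_\ell$ for the errors of the estimates computed from fold $\ell$.

\subsection{Asymptotic distribution and inference}

Let $\wh\phi$ and $\wh\phi_S$ be $\phi$ and $\phi_S$ with estimated nuisance functions and the true effects. The first result is AP's double robustness property.

\begin{prop}\label{prop:dr}
Under Assumptions \ref{a:cons}--\ref{a:pos} and \ref{a:bdd}, $\E(\wh\phi)=0$ if $a=0$ or $b=0$. If Assumption \ref{a:over} also holds, the same is true of $\wh\phi_S$, with the errors defined for the residual effect.
\end{prop}

The main result follows from double robustness.

\begin{prop}\label{prop:main}
There is a constant $K$, depending only on $t$ and $\delta$, with the following properties.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{a:cons}--\ref{a:pos} and \ref{a:bdd}, for every $n$ and $M>0$, with probability at least $1-2M^{-2}$,
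\begin{equation}\label{eq:finite}
\big|\wh\Delta-\Delta-\En\phi\big|\le K\sum_{\ell=0}^1\big\{a_\ell b_\ell+Mn^{-1/2}(a_\ell+b_\ell)\big\}.
\end{equation}
In particular, if
\begin{equation}\label{eq:rate}
a_\ell+b_\ell=o_p(1)\quad\text{and}\quad a_\ell b_\ell=o_p(n^{-1/2}),\qquad\ell=0,1,
\end{equation}
then $n^{1/2}(\wh\Delta-\Delta)\to N\{0,\var(\phi)\}$ in distribution.
\item[(ii)] If Assumption \ref{a:over} also holds, the same statements are true of $\wh\Delta_S$, $\Delta_S$ and $\phi_S$, with the errors defined for the residual effect.
\end{enumerate}
\end{prop}

Both propositions are proved in Appendix \ref{app:asymp}. Any other fixed number of folds, or any other fixed bound on $|\wh\mu_k|$ and $|\wh Q_k|$, changes only the constants.

The normal limits are exactly those asserted in AP's Proposition 2. The hypotheses differ from the printed ones in four respects.
\begin{enumerate}
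\item AP ask that the product of the \emph{squared} errors be $o_p(n^{-1/2})$. Their discussion of $n^{-1/4}$ rates indicates that the product in \eqref{eq:rate} is meant.
\item We state that both groups of estimates are consistent.
\item We state that the estimates, including the estimated weights, are bounded.
\item We include treatment positivity in part (i). AP omit it from that statement but invoke it in the proof.
\end{enumerate}
These amendments are not a cost of the shorter proof. Section \ref{sec:ex} shows that the conclusion can fail if any one of them is omitted.

Finally, suppose that $\Delta\ne0$ and that the conditions of both parts hold. Then $\wh\Delta$ and $\wh\Delta_S$ are jointly asymptotically linear. By the delta method, $\wh R_S=1-\wh\Delta_S/\wh\Delta$ satisfies $n^{1/2}(\wh R_S-R_S)\to N(0,\sigma_R^2)$, where
\[
\sigma_R^2=\Delta^{-2}\E(\phi_S^2)+\Delta_S^2\Delta^{-4}\E(\phi^2)-2\Delta_S\Delta^{-3}\E(\phi\phi_S).
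\]
In the corresponding display of AP, $\phi$ and $\phi_S$ are interchanged in the first two terms.

\section{Example: Why the Conditions Are Amended}\label{sec:ex}

Let $X$ be uniform on $(0,1)$ and let $G$ and $Y_1$ be fair coin flips, all independent. Suppose that there is no censoring, that the marker is constant, and that no event occurs after the first visit. Then $\Delta=\Delta_S=0$ and $\var(\phi)=\var(\phi_S)=1$. Estimate every nuisance function without error, except for the propensity score $e=1/2$ and the treated arm's first-visit survival probability $\mu=1/2$. For any $t$ and $t_0$,
\[
\wh\Delta=\wh\Delta_S=\En\Big\{\wh\mu-\frac12+\frac{G(Y_1-\wh\mu)}{\wh e}-\frac{(1-G)(Y_1-1/2)}{1-\wh e}\Big\}.
\]
Each case below violates only the amendment with the same number.
\begin{enumerate}
\item Take $\wh e=\wh\mu=1/2+h$, with $h=n^{-1/5}$ and $n$ large. The product of the squared errors is of order $n^{-4/5}$, so the printed condition holds. The variance is $O(1/n)$ and the bias is $2h^2/(1+2h)$. Hence $n^{1/2}\wh\Delta\to\infty$ in probability.
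\item Take $\wh e=1/2$ and $\wh\mu=0$, so that $ab=0$. The summands are uniform on $\{\pm1/2,\pm3/2\}$, and the limiting variance is $5/4$ instead of $1$.
\item Take $\wh\mu=1/2$, and let $\wh e(x)$ be $1/n$ for $x<n^{-1/2}$ and $1/2$ otherwise. Then $a=0$ and $b\to0$. Each treated subject with $X<n^{-1/2}$ adds $\pm1/2$ to $\wh\Delta$, with independent fair signs. The number of such subjects tends to infinity, so their total is at least $1/2$ in absolute value with probability tending to one. The other subjects contribute $O_p(n^{-1/2})$, and $\wh\Delta$ is inconsistent.
\item For part (i), change the true propensity score to $e(x)=x$ and use the true nuisance functions. The printed hypotheses hold, but $\var(\phi)\ge\int_0^1(4x)^{-1}dx=\infty$. (Here the estimated weights inherit the unboundedness of the true ones; the variance is infinite whatever estimates are used.)
\end{enumerate}

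\section{Discussion}

We have shown that the large-sample theory of AP's one-step estimators follows from the equality of \eqref{eq:first} and \eqref{eq:second}. The factor $p^*_k/p_k$ in the weights is a ratio of marker densities, but the proof never uses this fact. It uses only that $p_k$ and $p^*_k$ are regressions of the treatment indicator. Consequently the marker may be discrete, continuous or multivariate, and additional visits require no additional calculation. The constant $K$ can grow exponentially with $t$, which we have held fixed.

AP also propose a targeted minimum loss-based (TML) estimator, although their proof concerns the one-step estimator. In Appendix \ref{app:tml} we use \eqref{eq:second} to show that tilting the cross-fitted estimates gives an asymptotically equivalent estimator, under a nondegeneracy condition and a rate condition across folds. The algorithm in AP's Appendix C additionally refits each regression to an outcome that has already been tilted. Those fits need not be independent of the evaluation fold, and we make no claim about that variant.

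\appendix
\section*{APPENDIX}

\section{Identification}\label{app:id}

By Assumptions \ref{a:cons} and \ref{a:cens}, $T$ and $C$ are independent given $H_{k-1}$ and $G=g$. Together with censoring positivity, this shows that on $\{IN_{k-1}=1\}$, for every $j\ge k$,
\begin{equation}\label{eq:drop}
\P(T>j\mid H_{k-1},\,G=g,\,T>k-1,\,C>r)\quad\text{is the same for all }0\le r\le k.
\end{equation}

\subsection{Identification for $\Delta$}

Let $\tau=0$. We claim that $m_k=\P(T>t\mid H_{k-1},IN_{k-1}=1)$. For $k=t+1$ both sides are one. If the claim holds for $k+1$, then $Q_k=\P(T>t\mid H_{k-1},N_k=1)$, and so
\[
m_k=\mu_kQ_k=\P(T>t\mid H_{k-1},\,G=g,\,T>k-1,\,C>k).
\]
By \eqref{eq:drop} we may replace $C>k$ by $C>k-1$, which proves the claim. Hence $m_1=\P(T>t\mid X,G=g)$, and $\E(m_1)=\P(T^{(g)}>t)$ by Assumptions \ref{a:cons}, \ref{a:ign} and \ref{a:pos}.

\subsection{Identification for $\Delta_S$}

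Let $\tau=t_0$. By \eqref{eq:drop} with $j=k$, followed by Assumptions \ref{a:cons} and \ref{a:ign},
\[
\mu_k=\P(T>k\mid H_{k-1},G=g,T>k-1)=\lambda_{gk}(H_{k-1}).
\]
Since $p_{k-1}\ge\delta$, this holds almost surely on $\{N_{k-1}=1\}$. On that event, $m_k=\lambda_{gk}\int m_{k+1}\,dF_k$ for $k\le t_0$, and $m_k=\lambda_{gk}m_{k+1}$ for $k>t_0$. By \eqref{eq:surv}, the choice of versions of $F_k$ and $m_{k+1}$ matters only where $\mu_k=0$, so it does not affect $m_k$. Iterating shows that $\E(m_1)$ is the term of \eqref{eq:resid} for arm $g$.

\section{Asymptotic normality and inference}\label{app:asymp}

The argument applies to either arm and either effect. The constant $K$ depends only on $t$ and $\delta$ and may change from line to line, and $|\cdot|$ is the Euclidean norm.

\subsection{Double robustness}

\begin{lemma}\label{lem:dr}
$\E D(\wh u,v)=\E D(u,\wh v)=\E D(u,v)=\E(m_1)$.
\end{lemma}

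\begin{proof}
Both $w_k$ and $\wh w_k$ are $N_{k-1}$ times a bounded function of $H_{k-1}$. By Table \ref{tab:defs}, each of
\begin{equation}\label{eq:four}
IA_k(Y_kQ_k-m_k),\qquad N_k(m_{k+1}-Q_k),\qquad p_{k-1}\gamma_k-IA_k,\qquad N_k(I-p^*_k)
\end{equation}
has mean zero given $H_{k-1}$ and $N_{k-1}=1$. By the first two, the sum in \eqref{eq:first} has mean zero at $(\wh u,v)$. Thus $\E D(\wh u,v)=\E(m_1)$, and this includes the case $\wh u=u$. By the last two, the sum in \eqref{eq:second} has mean zero at $(u,\wh v)$. Thus $\E D(u,\wh v)$ does not depend on $\wh v$, and equals $\E D(u,v)$.
\end{proof}

The next lemma translates AP's error measures into errors in $u$ and $v$.

\begin{lemma}\label{lem:err}
$\|\wh u-u\|\le Kb$ and $\|\wh v-v\|\le Ka$.
\end{lemma}

\begin{proof}
The first bound holds because $1/x$ is Lipschitz on $[\delta,1]$. For the second, let $x_k=\|N_{k-1}(\wh m_k-m_k)\|$ and $y_k=\|N_k(\wh Q_k-Q_k)\|$. By \eqref{eq:surv} and $\mu_k^2\le\mu_k$, we have $\|N_{k-1}\mu_kh\|\le\|N_kh\|/\delta$ for every function $h$ of $H_{k-1}$. Hence the identity $\wh m_k-m_k=\wh Q_k(\wh\mu_k-\mu_k)+\mu_k(\wh Q_k-Q_k)$ gives $x_k\le a+y_k/\delta$. Also, $Q^\circ_k-Q_k$ is either zero or $\E(\wh m_{k+1}-m_{k+1}\mid H_{k-1},N_k=1)$, so Jensen's inequality gives $y_k\le a+x_{k+1}$. As $x_{t+1}=0$, every $x_k$ and $y_k$ is at most $Ka$.
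\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dr}]
By Lemma \ref{lem:err}, $a=0$ implies $\wh v=v$ and $b=0$ implies $\wh u=u$. Now apply Lemma \ref{lem:dr} and Appendix \ref{app:id}.
\end{proof}

\subsection{Asymptotic distribution}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Each $w_k$ is a product of coordinates of $u$. So \eqref{eq:first} has the form $D(u,v)=c_0(u)+c(u)\cdot v$, where $c_0$ and the entries of $c$ are fixed polynomials in $u$ and the indicators. They are bounded by $K$ and $K$-Lipschitz on the box $[0,1/\delta]^{3t}$, which contains $u$ and $\wh u$. Therefore, pointwise,
\begin{align}
|D(\wh u,\wh v)-D(u,v)|&\le K\big(|\wh u-u|+|\wh v-v|\big),\label{eq:lip}\\
|D(\wh u,\wh v)-D(\wh u,v)-D(u,\wh v)+D(u,v)|&\le K\,|\wh u-u|\,|\wh v-v|.\label{eq:rect}
\end{align}
By Lemma \ref{lem:dr}, the last three values of $D$ in \eqref{eq:rect} have the same mean. Take expectations in \eqref{eq:rect} and norms in \eqref{eq:lip}. The Cauchy--Schwarz inequality and Lemma \ref{lem:err}, applied in each arm, give
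\begin{equation}\label{eq:two}
|\E(\wh\phi-\phi)|\le Kab,\qquad\|\wh\phi-\phi\|\le K(a+b).
\end{equation}

We have $\wh\Delta-\Delta-\En\phi=\En(\wh\phi-\phi)$. Given the data in fold $\ell$, the summands from the other fold are independent and identically distributed. By \eqref{eq:two}, their contribution to this average has conditional mean at most $Ka_\ell b_\ell$ in absolute value, and conditional standard deviation at most $Kn^{-1/2}(a_\ell+b_\ell)$. Chebyshev's inequality for $\ell=0,1$ gives \eqref{eq:finite}.

Under \eqref{eq:rate}, it follows that $\wh\Delta-\Delta=\En\phi+o_p(n^{-1/2})$. The variable $\phi$ is bounded, and it has mean zero by Lemma \ref{lem:dr} and Appendix \ref{app:id}. The central limit theorem completes part (i). Part (ii) is the same argument with $\tau=t_0$.
\end{proof}

\section{Targeted minimum loss-based estimation}\label{app:tml}

This appendix is not needed for Propositions \ref{prop:dr} and \ref{prop:main}. The construction combines sequential tilting \citep{gruber} with cross-fitted initial estimates \citep{zheng}.

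Fix the arm and the effect. Let $f_1,\dots,f_J$ be the list $m_t,\dots,m_{\tau+1},Q_\tau,m_\tau,\dots,Q_1,m_1$, and let $f_0=1$. Since $Q_k$ cancels from \eqref{eq:first} for $k>\tau$,
\[
D=f_J+\sum_{j=1}^J\omega_j(Z_jf_{j-1}-f_j),
\]
where $(\omega_j,Z_j)=(w_kIA_k,Y_k)$ if $f_j=m_k$, and $(\omega_j,Z_j)=(w_kN_kp^*_k,1)$ if $f_j=Q_k$. For $f\in[0,1]$, write $f[s]=\operatorname{expit}(\operatorname{logit}f+s)$, with $0[s]=0$ and $1[s]=1$. Starting from $\wh f_0=1$ and $\epsilon_0=0$, let $\epsilon_j$ be a root of the weighted logistic score
\[
U_j(s)=\En\big\{\wh\omega_j\big(Z_j\wh f_{j-1}[\epsilon_{j-1}]-\wh f_j[s]\big)\big\},
\]
or zero if there is no root. The TML estimator is the difference between the arms in $\En\wh f_J[\epsilon_J]$.

\begin{prop}
Suppose that Assumptions \ref{a:cons}--\ref{a:pos} and \ref{a:bdd} hold, along with Assumption \ref{a:over} for the residual effect. Suppose that $\bar a=a_0+a_1$ and $\bar b=b_0+b_1$ satisfy $\bar a+\bar b=o_p(1)$ and $\bar a\bar b=o_p(n^{-1/2})$, and that $\kappa_j=\E\{\omega_jf_j(1-f_j)\}>0$ for every $j$ in both arms. Then the TML and one-step estimators differ by $o_p(n^{-1/2})$, and so have the same normal limit.
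\end{prop}

\begin{proof}
Every average below is bounded fold by fold, conditionally on the training data, using Markov's inequality. The derivative of $f[s]$ in $s$ is $f[s](1-f[s])$. It is at most $1/4$, it is at least $f(1-f)/3$ for $|s|\le1$, and its own derivative is bounded.

We first show by induction that $\epsilon_j=O_p(\bar a+n^{-1/2})$. By \eqref{eq:four}, $\wh\omega_j(Z_jf_{j-1}-f_j)$ has mean zero, so its average is $O_p(n^{-1/2})$. By Lemma \ref{lem:err}, $U_j(0)$ differs from this average by $O_p(\bar a+|\epsilon_{j-1}|)$. The function $U_j$ is nonincreasing, and for $|s|\le1$,
\[
-U_j'(s)\ge\tfrac13\En\{\wh\omega_j\wh f_j(1-\wh f_j)\}=\kappa_j/3+o_p(1).
\]
So with probability tending to one, $U_j$ has a unique root, and this root is $O_p(\bar a+n^{-1/2})$.

When all the roots exist, $\En\wh f_J[\epsilon_J]$ equals the average of $D$ at the tilted estimates. Let $c_j(u)$ be the coefficient of $f_j$ in \eqref{eq:second}, and put $B_j(s)=\En\{c_j(\wh u)\wh f_j[s]\}$. Then
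\[
\En\wh f_J[\epsilon_J]-\En D(\wh u,\wh v)=\sum_{j=1}^J\{B_j(\epsilon_j)-B_j(0)\}.
\]
Let $f_j$ be $m_k$ or $Q_k$, and let $h$ be a function of $H_{k-1}$ with $|h|\le1$. By \eqref{eq:four}, $c_j(u)h$ has mean zero, so $|\E\{c_j(\wh u)h\}|\le Kb$ by Lemma \ref{lem:err}. Hence, for each $s$, the contribution of either fold to $B_j'(s)$ or $B_j''(s)$ has conditional absolute mean at most $K(b_\ell+n^{-1/2})$, where $\ell$ is the training fold. By Fubini's theorem,
\[
\sup_{|s|\le1}|B_j'(s)|\le|B_j'(0)|+\int_{-1}^1|B_j''(s)|\,ds=O_p(\bar b+n^{-1/2}).
\]
The two estimators therefore differ by $O_p\{(\bar a+n^{-1/2})(\bar b+n^{-1/2})\}=o_p(n^{-1/2})$.
\end{proof}

\end{document}
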